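# Paying only for disagreement: orchestration of expert policies with optimal sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jonckheere, Mignacco and Stoltz [2023] turn any adversarial learning strategy into a scheme that orchestrates $K$ expert policies in a discounted Markov decision process. With $h=1/(1-\gamma)$, their guarantee requires about $|\mathcal S||\mathcal A|h^5/\varepsilon^2$ simulated transitions for an average regret of $\varepsilon$. Under the same assumption on the adversarial strategy, we give a scheme whose last iterate is $\varepsilon$-optimal at all states after about $\mathrm{Cap}\cdot h^3/\varepsilon^2$ transitions, plus a lower-order term. The capacity $\mathrm{Cap}$ is computed from the experts and $\gamma$ alone. It never exceeds the factor $|\mathcal S|\min\{K,|\mathcal A|\}$ of the best general-purpose bounds, and it can stay bounded while $|\mathcal S|$, $|\mathcal A|$ and $K$ all grow. We also prove a lower bound for each fixed family of experts. Under explicit non-degeneracy conditions, the two bounds match up to logarithmic factors.

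## 1 INTRODUCTION

In many control problems, several reasonable policies are known before learning starts. Orchestration consists of learning which of these experts to follow at each state of a Markov decision process (MDP). The task should be cheap when the experts resemble each other. We determine how cheap it is.

Our starting point is the main result of Jonckheere et al. [2023, Theorem 3]. At each state, they feed estimated advantages to a strategy with adversarial regret bound $B_{T,K}$. For each $s_0$ and $T$, with probability at least $1-\delta$,

$$V_{q^\star\Pi}(s_0)-\frac1T\sum_{t=1}^T V_{q_t\Pi}(s_0)\le h\varepsilon'+\frac{h^2B_{T,K}}{\kappa T}+\frac{2h^2\ln(1/\delta)}{\kappa\sqrt T}.\tag{1}$$

Here $q^\star\Pi$ is the best state-dependent mixture of the experts, $\varepsilon'$ is the bias of the estimators, and $\kappa$ is the share of states updated per round. A round simulates about $\kappa|\mathcal S||\mathcal A|h$ transitions. Certifying an accuracy $\varepsilon$ through (1) thus costs about $|\mathcal S||\mathcal A|h^5/\varepsilon^2$ transitions at best.

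**Contributions.** First, we strengthen (1) in Theorem 2. The adversarial strategy remains arbitrary, but we change the estimators and add restarts and a rejection step. The new bound holds for the last iterate, at all states and rounds simultaneously, and decreases geometrically down to $\varepsilon$. The leading term of the simulation cost is $\mathrm{Cap}\cdot h^3/\varepsilon^2$, up to one logarithmic factor. States at which the experts agree need not be counted, so the state space may be infinite.

Second, Theorem 3 shows that the capacity is also necessary. In this lower bound the experts are given in advance, and only the MDP is chosen adversarially.

**Literature review.** Jonckheere et al. [2025] extend the reduction behind (1) to adversarial episodic MDPs, and Mignacco et al. [2025] combine it with temporal-difference estimates. Geometric convergence in the number of rounds is known for policy mirror descent (Xiao [2022], Lan [2023]). Barua and Khodadadian [2026] obtain a nearly minimax sample complexity for natural policy gradient in finite-horizon MDPs.

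The best general bounds for discounted MDPs are of order $|\mathcal S||\mathcal A|h^3/\varepsilon^2$ (Azar et al. [2013], Sidford et al. [2018], Li et al. [2020]). Zurek and Chen [2026] give the sharp logarithmic factor for non-adaptive sampling. Since experts may be treated as actions, these results yield $|\mathcal S|\min\{K,|\mathcal A|\}h^3/\varepsilon^2$ for orchestration. This is the benchmark that we improve.

Similarity between experts has been exploited in bandit problems (McMahan and Streeter [2009], Sen et al. [2018], Eldowa et al. [2024]). For policy classes in episodic MDPs, Wagenmaker and Jamieson [2022] give instance-dependent bounds through experimental design, and Jia et al. [2023] study a combinatorial capacity of deterministic classes. To our knowledge, no earlier result determines the complexity of orchestrating a given family of randomized experts, including its dependence on the horizon.

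Several of our tools are borrowed. The halving epochs, the monotone pessimistic critic and the variance reduction come from Sidford et al. [2018], the closest work technically. Total-variance arguments were used in this context by Azar et al. [2013]. Skipping states is the semi-Markov reduction of Sutton et al. [1999]. Sen et al. [2018] use medians of means to share samples among experts, and our designs are of the transductive type of Fiez et al. [2019]. The new ingredient is to *tilt* the experts by the duration and variability of each action before designing the samples. The same tilts produce the lower bound.

**Notation.** The state space $\mathcal S$ is finite or countable, the action space $\mathcal A$ is finite, and rewards lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$, and $V_\pi(s)\in[0,h]$ is the expected discounted reward of a stationary policy $\pi$ started at $s$. We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Inequalities and products of functions are pointwise.

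## 2 SETTING AND OBJECTIVES

The learner knows $K\ge2$ stationary policies $\Pi=(\pi_1,\dots,\pi_K)$. State-dependent probability weights $q(\cdot|s)$ on $[K]$ define the policy $q\Pi(\cdot|s)=\sum_kq(k|s)\pi_k(\cdot|s)$. Bellman's equations, with experts as actions, provide weights $q^\star$ that maximize $V_{q\Pi}$ at every state and select a single expert $k^\star(s)$ at each $s$. We set $V_\star=V_{q^\star\Pi}$.

The MDP is accessed through a simulator. A *call* at $(s,a)$ returns a fresh reward and next state. The goal is to find weights with $V_\star-V_{q\Pi}\le\varepsilon$ using few calls.

Let $\mathcal A_s$ be the set of actions played with positive probability at $s$ by some expert. Let $\mathcal D$ be the set of states at which the distributions $\pi_k(\cdot|s)$ are not all equal. We assume that $\mathcal D$ is finite and nonempty.

### On the capacity of a family of experts

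A *tilt* at $s$ is a vector $w\in[1,h]^{\mathcal A_s}$. It defines the distributions

$$\pi_k^w(a)=\frac{\pi_k(a|s)\,w_a}{W_k},\qquad\text{where}\quad W_k=\sum_{a\in\mathcal A_s}\pi_k(a|s)\,w_a .$$

For $\nu\in(0,\infty)^{\mathcal A_s}$, let $\|x\|_\nu^2=\sum_ax_a^2/\nu_a$. We call $\nu$ a *$w$-design* if $\|\pi_k^w\|_\nu\le1$ for all $k$.

Our results come in two versions. They differ in the set $\mathcal X$ of states at which learning takes place, and in the prices $\varpi_a\le1$ that define $\mathrm{cost}(\nu)=\sum_a\varpi_a\nu_a$.

| Version | $\mathcal X$ | $\varpi_a$ |
|---|---|---|
| dense (for finite $\mathcal S$) | $\mathcal S$ | $1/w_a$ |
| sparse | $\mathcal D$ | $1$ |

**Definition 1.** *In either version, the capacity of a state and the total capacity are*

$$c_s=\sup_{w\in[1,h]^{\mathcal A_s}}\ \min\{\mathrm{cost}(\nu):\nu\text{ is a }w\text{-design}\},\qquad \mathrm{Cap}=\sum_{s\in\mathcal X}c_s .$$

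The inner minimum is a convex program. It is attained, since designs satisfy $\nu_a\ge\max_k\pi_k^w(a)^2>0$. We write $c_s^{\rm den}$ and $c_s^{\rm spa}$ when the version matters, and we set $M=\sum_{s\in\mathcal X}|\mathcal A_s|$. The lemma and examples below are proved in Appendix A.

**Lemma 1.** *We have $1\le c_s^{\rm den}\le c_s^{\rm spa}\le\min\{K,|\mathcal A_s|\}$ and $c_s^{\rm den}\le\sum_a\max_k\pi_k(a|s)$.*

**Example 1** (deterministic experts). Both capacities equal $|\mathcal A_s|$.

**Example 2** (variants of one policy). If $\pi_k(a|s)\le e^\beta\pi_j(a|s)$ for all $a,j,k$, then $c_s^{\rm spa}\le e^{2\beta}$. The sparse capacity is then at most $e^{2\beta}|\mathcal D|$, whatever $|\mathcal S|$, $|\mathcal A|$ and $K$.

**Example 3** (noisy experts). Let $\mathcal A=[K]$ and $\alpha\le1/2$. Expert $k$ plays action $k$ with probability $\alpha$, and a uniform action otherwise. Then $c_s^{\rm den}\le4+8\alpha^2K$. For $\alpha=K^{-1/2}$ this is at most $12$, whereas $\sum_a\max_k\pi_k(a|s)$, the quantity of McMahan and Streeter [2009], exceeds $\sqrt K$.

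**Example 4** (private actions). Expert $k$ plays action $k$ with probability $\alpha\in(0,1)$, and a common action $0$ otherwise. With $\lambda=\min\{1,\alpha h\}$,

$$K\alpha\lambda/4\le c_s^{\rm den}\le2+2K\alpha\lambda,\qquad K\lambda^2/4\le c_s^{\rm spa}\le2+2K\lambda^2 .$$

## 3 ADVERSARIAL LEARNING

At each round $t$, a sequential strategy $\varphi$ outputs a distribution $p_t$ on $[K]$ based on the past, and then observes a vector of gains $g_t$. We use the assumption of Jonckheere et al. [2023], with the range of the gains scaled to one.

**Definition 2.** *The strategy $\varphi$ has regret bound $B_{T,K}$ if $B_{T,K}/T\to0$ and, for all $T$ and all sequences of gains in $[-1,1]^K$,*

$$\max_k\sum_{t=1}^Tg_{t,k}-\sum_{t=1}^T\langle p_t,g_t\rangle\le B_{T,K}.$$

We fix such a strategy and an integer $\tau$ satisfying

$$\tau\ge8h\,(B_{\tau,K}+2).\tag{2}$$

When $B_{T,K}$ is of order $\sqrt{T\ln K}$, one may take $\tau$ of order $h^2\ln K$. An *epoch* lasts $\tau$ rounds. It is cut into at most $J=\lceil8h\rceil$ *blocks* of $b=\lceil\tau/J\rceil$ rounds, the last one possibly shorter. By (2),

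$$h\,(B_{\tau,K}+1+b)\le\tau/4.\tag{3}$$

For a round $t$ of an epoch, $t^-=b\lfloor(t-1)/b\rfloor$ denotes the number of rounds that precede its block.

## 4 ORCHESTRATION WITH A PESSIMISTIC ORACLE

We first analyze one epoch when an oracle supplies underestimates of the relevant values. Section 5 implements this oracle.

### 4.1 The strategy and its regret bound

An *excursion* from $(s,a)$, with $s\in\mathcal X$, starts with a call at $(s,a)$. After each call, it is killed with probability $1-\gamma$. If it survives, it stops when the new state lies in $\mathcal X$, and otherwise continues with an action drawn from $\pi_1$. In the dense version, an excursion is a single call.

Let $\Lambda$ be the number of calls of the excursion and $R$ its total undiscounted reward. Let $X$ be its final state, with $X=\dagger$ if it was killed. Functions on $\mathcal X$ are extended by $0$ at $\dagger$. For $U:\mathcal X\to\mathbb R$, define

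$$\mathcal B_kU(s)=\sum_a\pi_k(a|s)\,\mathbb E_{s,a}\big[R+U(X)\big],\qquad \mathcal B_qU(s)=\sum_kq(k|s)\,\mathcal B_kU(s).$$

We may write $\mathcal B_qU=r_q+P_qU$, where $P_q$ is a nonnegative matrix with row sums at most $\gamma$. For $q=q^\star$ we use the subscript $\star$ and set $G=(\mathrm{Id}-P_\star)^{-1}$. This matrix is nonnegative and $G\mathbf 1\le h$.

**Lemma 2.** *For all weights $q$:*

1. *The restriction of $V_{q\Pi}$ to $\mathcal X$ is the fixed point of $\mathcal B_q$, and $U\le\mathcal B_qU$ implies $U\le V_{q\Pi}$. Moreover, $\mathcal B_kV_\star\le V_\star$ for all $k$.*
2. *We have $\sup_{\mathcal S}(V_\star-V_{q\Pi})=\max_{\mathcal X}(V_\star-V_{q\Pi})$.*
3. *Each excursion satisfies $0\le R\le\Lambda$, $1\le\mathbb E\Lambda\le h$ and $\mathbb E\Lambda^2\le2h\,\mathbb E\Lambda$.*

The proof is in Appendix B. In the strategy of Box A, $\varphi$ proposes experts, and a proposal is accepted only if its estimated advantage is positive.

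> **Box A: One epoch**
>
> **Input:** a scale $u>0$, weights $q_0$, a critic $U_0:\mathcal X\to[0,h]$.
>
> **Initialization:** start a new copy of $\varphi$ at each $s\in\mathcal X$.
>
> **For rounds** $t=1,\dots,\tau$, and for all $s\in\mathcal X$ in parallel:
>
> 1. If a block starts, obtain estimates $\widetilde Q_t(s,k)$ of $\mathcal B_kU_{t-1}(s)$. Otherwise set $\widetilde Q_t=\widetilde Q_{t-1}$.
> 2. Set $\widetilde A_t(s,k)=\big(\min\{\widetilde Q_t(s,k),\,U_0(s)+u,\,h\}-U_{t-1}(s)\big)_+$.
> 3. The copy of $\varphi$ at $s$ outputs $p_t(\cdot|s)$ and receives the gains $\widetilde A_t(s,\cdot)/u$.
> 4. With $\mathbf 1_k$ the Dirac mass at $k$, set
> $$U_t(s)=U_{t-1}(s)+\sum_kp_t(k|s)\widetilde A_t(s,k),$$
> $$q_t(\cdot|s)=\sum_{k:\widetilde A_t(s,k)>0}p_t(k|s)\,\mathbf 1_k+\sum_{k:\widetilde A_t(s,k)=0}p_t(k|s)\,q_{t-1}(\cdot|s).$$

Whatever the estimates, induction on $t$ gives

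$$U_0\le U_{t-1}\le U_t\le\min\{U_0+u,h\},\qquad0\le\widetilde A_t\le u.\tag{4}$$

**Theorem 1.** *Assume that $U_0\le\mathcal B_{q_0}U_0$ and $V_\star-U_0\le u$. Assume also that, for some function $\Delta$ and all $t,s,k$,*

$$\mathcal B_kU_{t^-}(s)-\Delta(s,k)\le\widetilde Q_t(s,k)\le\mathcal B_kU_{t^-}(s).\tag{5}$$

*Then $U_t\le\mathcal B_{q_t}U_t$ and $U_t\le V_{q_t\Pi}$ for all $t\le\tau$. Moreover, with $\Delta_\star(s)=\Delta(s,k^\star(s))$,*

$$V_\star-U_\tau\le u/4+G\Delta_\star .$$

### 4.2 Proof of Theorem 1

**The critic is a lower bound.** Suppose that $U_{t-1}\le\mathcal B_{q_{t-1}}U_{t-1}$. If $\widetilde A_t(s,k)>0$, then (4) and (5) give

$$U_{t-1}(s)+\widetilde A_t(s,k)\le\widetilde Q_t(s,k)\le\mathcal B_kU_{t-1}(s).$$

If $\widetilde A_t(s,k)=0$, the left-hand side is at most $\mathcal B_{q_{t-1}}U_{t-1}(s)$. Averaging over $k\sim p_t(\cdot|s)$ yields $U_t\le\mathcal B_{q_t}U_{t-1}\le\mathcal B_{q_t}U_t$. Lemma 2 then gives $U_t\le V_{q_t\Pi}\le V_\star$.

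**Transfer of the adversarial bound.** We now know that $\widetilde Q_t(\cdot,k)\le\mathcal B_kV_\star\le V_\star\le\min\{U_0+u,h\}$. Hence $\widetilde A_t(s,k)\ge\widetilde Q_t(s,k)-U_{t-1}(s)$. Apply Definition 2 at $s$ with comparator $k^\star(s)$. The gains of $\varphi$ telescope by Step 4, so

$$\sum_{t=1}^\tau\big(\widetilde Q_t(s,k^\star(s))-U_{t-1}(s)\big)\le uB_{\tau,K}+U_\tau(s)-U_0(s)\le u(B_{\tau,K}+1).\tag{6}$$

Let $e_t=V_\star-U_t$, so that $\mathcal B_\star U_t-U_t=(\mathrm{Id}-P_\star)e_t$. By (5), the $t$-th summand in (6) is at least the value at $s$ of

$$(\mathrm{Id}-P_\star)e_{t-1}-P_\star(U_{t-1}-U_{t^-})-\Delta_\star .$$

Each difference $U_{t-1}-U_{t^-}$ is at most the increase of the critic over the block of $t$. Thus $\sum_t(U_{t-1}-U_{t^-})\le b(U_\tau-U_0)\le bu$, and

$$(\mathrm{Id}-P_\star)\sum_{t=1}^\tau e_{t-1}\le u(B_{\tau,K}+1+b)+\tau\Delta_\star .$$

Multiply by the nonnegative matrix $G$. The claim follows from $G\mathbf 1\le h$, inequality (3), and $e_\tau\le e_{t-1}$. □

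## 5 ORCHESTRATION BASED ON ESTIMATED VALUES

Theorem 1 involves the errors only through $G\Delta_\star$. We may therefore tolerate a larger error for an expert whose excursions are long or variable, because an optimal trajectory cannot contain many such excursions.

### 5.1 Definition and analysis of the strategy

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $I=\lceil\log_2(h/\varepsilon)\rceil$. Let $L$ be the smallest odd integer such that

$$L\ge8\ln\frac{I(J+1)(K|\mathcal X|+M)}{\delta}.$$

We start from uniform weights and the null critic, and run $I$ consecutive epochs. Epoch $i$ has scale $u=h2^{1-i}$ and uses the estimates of Box B. The weights are frozen afterwards. In Theorem 2, $q_T$ denotes the weights after $T$ rounds in total.

> **Box B: Estimation within an epoch with input $(u,U_0)$**
>
> Set $\eta=u/(120h)$, $m_0=32(h+u^2)/\eta^2$ and $m_1=u^2/\eta^2$. All excursions are fresh. For each $s\in\mathcal X$:
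>
> 1. **Tilt.** Let
> $$Z=\Lambda+\frac{(U_0(X)-U_0(s))^2}{h+u^2}.$$
> For each $a\in\mathcal A_s$, take the median of $L$ averages of $Z$, each over $\lceil64h\rceil$ excursions from $(s,a)$. Project it onto $[1,h]$ to obtain $\widehat w_a$. Set $\widehat W(s,k)=\sum_a\pi_k(a|s)\widehat w_a$.
> 2. **Design.** Compute a $\widehat w$-design $\nu$ of minimal cost.
> 3. **Estimator.** Given a function $F$ of the excursion and $m>0$, let $\overline F_a$ be the average of $F$ over $n_a=\lceil m\nu_a/\widehat w_a\rceil$ excursions from $(s,a)$. Let $\mathrm{Est}_k(F,m)$ be the median of $L$ independent copies of $\sum_a\pi_k(a|s)\overline F_a$. The same excursions serve all $k$.
> 4. **Values.** Compute $\mathrm{Est}_k(R+U_0(X),m_0)$ once for the epoch. When a block starts at round $t$, set
> $$\widetilde Q_t(s,k)=\mathrm{Est}_k\big(R+U_0(X),m_0\big)+\mathrm{Est}_k\big((U_{t-1}-U_0)(X),m_1\big)-2\eta\widehat W(s,k).$$

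**Theorem 2** (main result)**.** *Let $\varphi$ be any strategy with regret bound $B_{T,K}$, and let $\tau$ satisfy (2). In either version, with probability at least $1-\delta$,*

$$\forall T\ge0,\ \ \forall s_0\in\mathcal S,\qquad V_{q^\star\Pi}(s_0)-V_{q_T\Pi}(s_0)\le\max\big\{\varepsilon,\ h\,2^{-\lfloor T/\tau\rfloor}\big\}.$$

*The expected number of calls over the whole run is at most a universal constant times*

$$L\left(\frac{\mathrm{Cap}\cdot h^3}{\varepsilon^2}+I\,\big(\mathrm{Cap}\cdot h^3+Mh^2\big)\right).\tag{7}$$

The proof relies on three lemmas. Within an epoch, we write $w(s,a)=\mathbb E_{s,a}Z\in[1,2h]$ and $W_\star(s)=\sum_a\pi_{k^\star(s)}(a|s)\,w(s,a)$.

**Lemma 3** (total tilt)**.** *If $0\le V_\star-U_0\le u$, then $GW_\star\le5h$.*

*Proof.* Consider an excursion from $s$ whose first action is drawn from $\pi_{k^\star(s)}$. Let $d_\star(s)=\mathbb E\Lambda$ and $f(s)=\mathbb E[(V_\star(X)-V_\star(s))^2]$. The fixed-point property of Lemma 2, applied with all rewards equal to $1$, gives $Gd_\star=h$. Expanding the square and using $V_\star-P_\star V_\star=r_\star$, we get

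$$f=-(\mathrm{Id}-P_\star)(V_\star^2)+2V_\star r_\star .$$

Hence $Gf\le2h\,Gr_\star=2hV_\star\le2h^2$.

Since $V_\star-U_0$ takes values in $[0,u]$, including at $\dagger$, we have $\mathbb E[(U_0(X)-U_0(s))^2]\le2f(s)+2u^2$. Therefore

$$GW_\star\le h+\frac{4h^2+2hu^2}{h+u^2}\le5h.\qquad\square$$

By the inequalities of Chebyshev and Hoeffding, the median of $L$ i.i.d. variables lies within two standard deviations of their expectation with probability at least $1-e^{-L/8}$. Call a median of Box B *accurate* if this holds, with moments computed conditionally on the past. At most $I(M+(J+1)K|\mathcal X|)$ medians are computed. The event $\mathcal E$ that all of them are accurate thus has probability at least $1-\delta$.

**Lemma 4** (accuracy)**.** *If the medians of Step 1 at $s$ are accurate, then*

$$w(s,a)/2\le\widehat w_a\le3w(s,a)/2\qquad\text{for all }a\in\mathcal A_s.\tag{8}$$

*On $\mathcal E$, condition (5) holds in every epoch with $\Delta=4\eta\widehat W$.*

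*Proof.* The second summand of $Z$ is at most $h$. Lemma 2 thus gives

$$\mathbb EZ^2\le2\,\mathbb E\Lambda^2+2h\,\mathbb E[Z-\Lambda]\le4h\,w(s,a).$$

Each average of Step 1 then has variance at most $w(s,a)/16\le w(s,a)^2/16$. An accurate median lies in $[w(s,a)/2,\,3w(s,a)/2]$. It stays there after projection onto $[1,h]$, because $1\le w(s,a)\le2h$. This proves (8).

Next, suppose that $\mathrm{Var}_{s,a}F\le\rho\,\widehat w_a$ for all $a\in\mathcal A_s$. Since $\nu$ is a $\widehat w$-design,

$$\mathrm{Var}\Big(\sum_a\pi_k(a|s)\overline F_a\Big)\le\frac\rho m\sum_a\frac{\pi_k(a|s)^2\,\widehat w_a^2}{\nu_a}=\frac\rho m\,\widehat W(s,k)^2\,\|\pi_k^{\widehat w}\|_\nu^2\le\frac\rho m\,\widehat W(s,k)^2 .$$

If $m=4\rho/\eta^2$, an accurate median therefore errs by at most $\eta\widehat W(s,k)$. We apply this to the two estimates of Step 4.

- For $F=R+U_0(X)$, Lemma 2 and (8) give
$$\mathrm{Var}_{s,a}F\le2\,\mathbb E\Lambda^2+2\,\mathbb E[(U_0(X)-U_0(s))^2]\le4(h+u^2)\,w(s,a)\le8(h+u^2)\,\widehat w_a .$$
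So $\rho=8(h+u^2)$ is valid, and $m_0=4\rho/\eta^2$.
- For $F=(U_{t^-}-U_0)(X)$, we have $F\in[0,u]$ by (4). So $\rho=u^2/4$ is valid, and $m_1=4\rho/\eta^2$.

The two estimated quantities add up to $\mathcal B_kU_{t^-}(s)$. Subtracting $2\eta\widehat W(s,k)$ gives (5). □

**Lemma 5** (cost)**.** *One use of Step 3 at $s$ with parameter $m$ makes at most $L(3mc_s+h|\mathcal A_s|)$ calls in expectation.*

*Proof.* Let $d_a=\mathbb E_{s,a}\Lambda\le h$. Conditionally on Step 1, one copy costs

$$\sum_an_ad_a\le mY+h|\mathcal A_s|,\qquad\text{where}\quad Y=\sum_a\nu_ad_a/\widehat w_a .$$

In the dense version, $d_a=1$ and $Y=\mathrm{cost}(\nu)\le c_s$.

In the sparse version, $\sum_a\nu_a\le c_s$, so $Y\le hc_s$ always. Under (8), we have $d_a\le w(s,a)\le2\widehat w_a$ and thus $Y\le2c_s$. As (8) fails with probability at most $Me^{-L/8}\le1/h$, we get $\mathbb EY\le3c_s$. □

*Proof of Theorem 2.* Work on $\mathcal E$. We show by induction that each epoch starts with $U_0\le\mathcal B_{q_0}U_0$ and $0\le V_\star-U_0\le u$. This holds for the first epoch, where $U_0=0$ and $u=h$. If it holds for some epoch, Lemmas 3 and 4 give

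$$G\Delta_\star\le6\eta\,GW_\star\le30\eta h=u/4 .$$

Theorem 1 then yields $U_\tau\le\mathcal B_{q_\tau}U_\tau$ and $0\le V_\star-U_\tau\le u/2$, which completes the induction.

After $T$ rounds, $i=\min\{I,\lfloor T/\tau\rfloor\}$ epochs are complete. The critic never decreases and stays below the value of the current weights. Hence $V_\star-V_{q_T\Pi}\le h2^{-i}$ on $\mathcal X$, and on $\mathcal S$ by Lemma 2. The regret bound follows, since $h2^{-I}\le\varepsilon$.

By Lemma 5, and counting Step 1, the expected cost of an epoch is at most

$$L\Big(3(m_0+Jm_1)\,\mathrm{Cap}+\big(J+1+\lceil64h\rceil\big)hM\Big).$$

Here $m_0+Jm_1\le120^2\,(32h^3/u^2+41h^3)$ and $J+1+\lceil64h\rceil\le75h$. The scales are halved at each epoch and all exceed $\varepsilon$, so the values of $u^{-2}$ sum to at most $4/(3\varepsilon^2)$. Summing over the epochs proves (7). □

### 5.2 Comparison to earlier bounds

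**Regret.** We have $h2^{-\lfloor T/\tau\rfloor}\le2h\sqrt{\tau/T}$. For $B_{T,K}$ of order $\sqrt{T\ln K}$, Theorem 2 thus recovers the order of (1) at every $T$. Beyond $\tau$ rounds it is exponentially smaller, down to the level $\varepsilon$. Jonckheere et al. [2023] control the last iterate only with exact advantages and for strategies with a monotonicity property. Our scheme needs neither. We make no new claim about their unmodified scheme.

**Sample complexity.** By Lemma 1, the leading term of (7) is at most the benchmark $|\mathcal S|\min\{K,|\mathcal A|\}h^3/\varepsilon^2$, up to logarithmic factors. In Example 3 with $\alpha=K^{-1/2}$, it is smaller by a factor of order $K$. In Example 2 with bounded $\beta$, the gain is of order $\min\{K,|\mathcal A|\}\,|\mathcal S|/|\mathcal D|$.

The term $Mh^2$ can dominate when $|\mathcal A|$ is very large. One may then treat the experts as actions on $\mathcal D$, which gives $M=\mathrm{Cap}=K|\mathcal D|$. For $\varepsilon\le1$, the better of the two options is never worse than the benchmark, up to logarithmic factors. Unlike Li et al. [2020] and Zurek and Chen [2026], we do not cover $\varepsilon\in(1,h]$.

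## 6 A LOWER BOUND FOR EACH FAMILY OF EXPERTS

### 6.1 Statement and consequences

Fix $\mathcal S$, $\mathcal A$, $\gamma$ and $\Pi$. A learner may choose its calls adaptively, must stop almost surely, and may output any stationary policy $\widehat\pi$. It is *$(\varepsilon,\delta)$-correct* if, on every MDP, $V_{\widehat\pi}\ge V_\star-\varepsilon$ holds at all states with probability at least $1-\delta$.

For $\theta\in(0,1]$, let $\mathcal X_\theta$ be the set of states $s\in\mathcal X$ at which $c_s\ge144$, or at which two experts are at total-variation distance at least $\theta$.

**Theorem 3.** *Let $\gamma\ge1/2$ and $\delta<1/4$. Assume $|\mathcal S|\ge3$ in the dense version, and $|\mathcal S\setminus\mathcal D|\ge M+2$ in the sparse version. Let*

$$0<\varepsilon\le\frac{\theta h}{2000}\,\min_{s\in\mathcal X_\theta}\sqrt{\frac{c_s}{|\mathcal A_s|}} .$$

*There is an MDP on which the expected number of calls of every $(\varepsilon,\delta)$-correct learner is at least*

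$$10^{-6}\,\theta^2\,\frac{h^3}{\varepsilon^2}\,\ln\frac1{4\delta}\ \sum_{s\in\mathcal X_\theta}c_s .$$

For every family of experts, the last sum is at least $\mathrm{Cap}-144|\mathcal X|$. Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Let $\gamma\ge1/2$ and $\delta\le1/8$. Up to constant and logarithmic factors:*

1. *Take either version, under its assumption on $\mathcal S$ in Theorem 3. Suppose that $\mathrm{Cap}\ge288|\mathcal X|$, or that two experts are at constant total-variation distance at each state of a constant fraction of $\mathcal X$. Then the minimax expected number of calls is $\mathrm{Cap}\cdot h^3/\varepsilon^2$ for all small enough $\varepsilon$.*
2. *For any deterministic experts, any $\mathcal S$ with $|\mathcal S|\ge3$, and any $\varepsilon\le\min\{1,h/2000\}$, it is $(h^3/\varepsilon^2)\sum_{s\in\mathcal D}|\mathcal A_s|$.*

*Proof.* For the first claim, recall that $c_s\ge1$ everywhere and $c_s<144$ outside $\mathcal X_\theta$. Under either assumption, $\mathcal X_\theta$ thus carries a constant fraction of $\mathrm{Cap}$ for some constant $\theta$.

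For the second claim, use Example 1 and the sparse version of Theorem 2. Apply Theorem 3 with $\theta=1$, in the dense version if $\mathcal S$ is finite and in the sparse version otherwise. In both cases $\mathcal X_1=\mathcal D$. □

**Comment 1.** The capacity has to depend on the horizon. Take Example 4 at every state, with $576/(K\alpha^2)\le h\le1/\alpha$. For small $\varepsilon$, the optimal cost is then of order $|\mathcal S|K\alpha^2h^4/\varepsilon^2$. If the example is used only on $\mathcal D$ and there are enough other states, it is of order $|\mathcal D|K\alpha^2h^5/\varepsilon^2$.

**Comment 2.** Two cases are not settled. One is when the experts differ only slightly at most states of $\mathcal X$ and the average capacity is bounded. The other is when $|\mathcal S\setminus\mathcal D|$ is much larger than $\sum_{s\in\mathcal D}c_s^{\rm den}$, but too small for the sparse version of Theorem 3. Theorem 2 holds in both cases, but we do not claim that it is tight there.

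### 6.2 Proof of Theorem 3

**Preparation.** Given a tilt $w$ at $s$, set $w_a=1$ for $a\notin\mathcal A_s$. For a distribution $p$ on $\mathcal A$, define

$$x(p)=\left(\frac{\gamma\,p_aw_a}{1+\gamma\sum_{a'\in\mathcal A}p_{a'}w_{a'}}\right)_{a\in\mathcal A_s},\qquad x_k=x\big(\pi_k(\cdot|s)\big).$$

Then $x_k=\alpha_k\pi_k^w$, where $\alpha_k=\gamma W_k/(1+\gamma W_k)\in[1/3,1]$.

**Lemma 6.** *Each $s\in\mathcal X_\theta$ has a tilt $w$ such that, for every positive $\nu$ with $\mathrm{cost}(\nu)=1$,*

$$\max_{j,k}\|x_k-x_j\|_\nu\ge\theta\sqrt{c_s}/18 .$$

*Proof.* Suppose first that $c_s\ge144$. Choose $w$ such that all $w$-designs cost at least $c_s/2$. The vector $\nu'=\nu+\pi_1^w$ has cost at most $2$, and $\|x_1\|_{\nu'}\le1$. Multiplying $\nu'$ by $\max_k\|\pi_k^w\|_{\nu'}^2$ produces a design, so some $k$ satisfies $\|\pi_k^w\|_{\nu'}^2\ge c_s/4$. Hence

$$\|x_k-x_1\|_\nu\ge\|x_k-x_1\|_{\nu'}\ge\sqrt{c_s}/6-1\ge\sqrt{c_s}/12 .$$

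If $c_s<144$, take $w\equiv1$ and two experts $j,k$ at distance at least $\theta$. Then $\sum_a\nu_a=1$ and $\alpha_j=\alpha_k\ge1/3$. The Cauchy–Schwarz inequality gives

$$\|x_k-x_j\|_\nu\ge\|x_k-x_j\|_1\ge2\theta/3\ge\theta\sqrt{c_s}/18.\qquad\square$$

**Construction of the MDPs.** We reserve two absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $0$. In the dense version, they are the two states with the smallest values of $c_s\mathbf 1\{s\in\mathcal X_\theta\}$. In the sparse version, they lie outside $\mathcal D$. In both cases, $\mathcal Y=\mathcal X_\theta\setminus\{\oplus,\ominus\}$ carries at least a third of $\sum_{\mathcal X_\theta}c_s$.

At $s\in\mathcal Y$, let $w$ be the tilt of Lemma 6. Every action $a$ gives reward $1/2$, stays at $s$ with probability $1-w_a/h$, and *exits* otherwise. The exit depends on a parameter $y_{s,a}$ with $|y_{s,a}|\le h/24$.

- **Dense version.** The exit leads to $\oplus$ with probability $1/2+\xi$, where $\xi=y_{s,a}/h$, and to $\ominus$ otherwise.
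- **Sparse version.** The exit leads to a dedicated state $z_{s,a}\notin\mathcal D$. There, every action gives reward $1/2$ and stays with probability $1-1/h$. Upon leaving, it moves to $\oplus$ with probability $1/2+\xi$, where $\xi=(1+\gamma)y_{s,a}/(\gamma h)$, and to $\ominus$ otherwise.

Actions outside $\mathcal A_s$ exit to $\oplus$ or $\ominus$ with equal probabilities. All unused states are absorbing with reward $0$.

Bellman's equation gives $z_{s,a}$ the value $h/2+\gamma h\xi/(1+\gamma)$. In both versions, the expected value after an exit is therefore $h/2+y_{s,a}$. Solving Bellman's equation at $s$ then gives, for every stationary policy $\pi$,

$$V_\pi(s)=h/2+\big\langle x(\pi(\cdot|s)),\,y_{s,\cdot}\big\rangle .\tag{9}$$

The parameter $y_{s,a}$ affects only the calls at $(s,a)$ in the dense version, and only the calls at $z_{s,a}$ in the sparse version. We say that these calls *probe* $(s,a)$.

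We have $|\xi|\le3|y_{s,a}|/h\le1/8$. The Kullback–Leibler divergence between Bernoulli distributions thus satisfies $\mathrm{kl}(1/2,1/2+\xi)=-\frac12\ln(1-4\xi^2)\le3\xi^2$. The divergence of one probe, from parameter $0$ to parameter $y_{s,a}$, is then at most $3\xi^2w_a/h$ in the dense version and $3\xi^2/h$ in the sparse version. In both versions it is at most

$$\frac{27\,y_{s,a}^2}{\varpi_ah^3}.\tag{10}$$

**Change of measure.** Let $\mathbb P_0$ be the law of the learner when all parameters vanish. We may assume that its expected number of calls is finite. For any other parameters, with law $\mathbb P_1$, and any event $E$ determined by the output, Kaufmann et al. [2016, Lemma 1] give

$$\sum_{(s',a')}\mathbb E_0\big[\text{number of calls at }(s',a')\big]\ \mathrm{KL}_{s',a'}\ \ge\ \mathrm{kl}\big(\mathbb P_0(E),\mathbb P_1(E)\big).\tag{11}$$

Here $\mathrm{KL}_{s',a'}$ is the divergence between the two laws of a call at $(s',a')$. These laws are mutually absolutely continuous, as the lemma requires.

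Fix $s\in\mathcal Y$. Let $n_a$ be the expected number of probes of $(s,a)$ under $\mathbb P_0$, and let $N_s=\sum_{a\in\mathcal A_s}n_a$. Define

$$\nu_a=\frac1{2\varpi_a}\left(\frac{n_a}{N_s}+\frac1{|\mathcal A_s|}\right),$$

with $n_a/N_s$ read as $1/|\mathcal A_s|$ if $N_s=0$. Then $\mathrm{cost}(\nu)=1$, $\nu_a\ge1/(2|\mathcal A_s|)$ and $n_a/\varpi_a\le2N_s\nu_a$.

By Lemma 6, there are $j,k$ with $\sigma=\|x_k-x_j\|_\nu\ge\theta\sqrt{c_s}/18$. Set $y_a=3\varepsilon(x_{k,a}-x_{j,a})/(\nu_a\sigma^2)$. Then

$$\langle x_k-x_j,y\rangle=3\varepsilon,\qquad\sum_a\nu_ay_a^2=\frac{9\varepsilon^2}{\sigma^2},\qquad|y_a|\le\frac{3\varepsilon}{\sigma\sqrt{\nu_a}}\le\frac{54\sqrt2\,\varepsilon}{\theta}\sqrt{\frac{|\mathcal A_s|}{c_s}}\le\frac h{24}.$$

Let $\mathbb P_+$ and $\mathbb P_-$ correspond to the parameters $y$ and $-y$ at $s$, all other parameters being zero. With $\widehat x=x(\widehat\pi(\cdot|s))$, consider the disjoint events

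$$E_+=\{\langle\widehat x,y\rangle\ge\langle x_k,y\rangle-\varepsilon\},\qquad E_-=\{\langle\widehat x,y\rangle\le\langle x_j,y\rangle+\varepsilon\}.$$

Since $V_\star\ge\max\{V_{\pi_k},V_{\pi_j}\}$, correctness and (9) imply $\mathbb P_\pm(E_\pm)\ge1-\delta$. One of the two events has probability at most $1/2$ under $\mathbb P_0$. Applying (10) and (11) to that event, we obtain

$$\frac12\ln\frac1{4\delta}\le\mathrm{kl}(1/2,1-\delta)\le\frac{27}{h^3}\sum_a\frac{n_a}{\varpi_a}\,y_a^2\le\frac{486\,N_s\,\varepsilon^2}{h^3\sigma^2}.$$

Therefore

$$N_s\ge\frac{\theta^2c_sh^3}{972\cdot324\,\varepsilon^2}\ln\frac1{4\delta}.$$

Probes attached to distinct states $s$ are distinct calls. Summing over $\mathcal Y$ concludes the proof, because $3\cdot972\cdot324<10^6$. □

## A BOUNDS ON THE CAPACITY

**Proof of Lemma 1.** For $w\equiv1$, the Cauchy–Schwarz inequality shows that every design satisfies $\sum_a\nu_a\ge1$. The inequality $c_s^{\rm den}\le c_s^{\rm spa}$ follows from $w_a\ge1$.

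Any $\nu$ with $\nu\ge\pi_k^w$ for all $k$ is a design. The choice $\nu_a=\max_k\pi_k^w(a)$ has sparse cost at most $\min\{K,|\mathcal A_s|\}$. Since $W_k\ge1$, the choice $\nu_a=w_a\max_k\pi_k(a|s)$ is also a design. Its dense cost is $\sum_a\max_k\pi_k(a|s)$. □

**Example 1.** For $w\equiv1$, every design has $\nu_a\ge1$ on $\mathcal A_s$. Lemma 1 gives the matching upper bound.

**Example 2.** We have $\pi_k^w\le e^{2\beta}\pi_1^w$ for all $k$, so $e^{2\beta}\pi_1^w$ is a design.

**Example 3.** Let $\overline w$ be the average of the $w_a$, and let $t_k=\alpha w_k/W_k$. We have $W_k\ge\max\{1,(1-\alpha)\overline w\}$, and thus

$$\pi_k^w(a)\le\frac{w_a}{K\overline w}+t_k\mathbf 1\{a=k\}.$$

Take $\nu_a=4w_a/(K\overline w)+4t_a^2$. Each of the two vectors on the right has norm at most $1/2$, so $\nu$ is a design. Its dense cost is

$$\frac4{\overline w}+4\alpha^2\sum_k\frac{w_k}{W_k^2}\le4+\frac{4\alpha^2K}{1-\alpha}\le4+8\alpha^2K .$$

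**Example 4.** Let $t_k=\pi_k^w(k)$, so that $t_k\le\min\{1,\alpha w_k\}\le\lambda$. The design $\nu_0=2$, $\nu_k=2t_k^2$ gives both upper bounds, since $t_k^2/w_k\le\alpha\lambda$.

For the lower bounds, take $w_0=1$ and $w_k=\lambda/\alpha\in[1,h]$. Then $W_k\le2$ and $t_k\ge\lambda/2$. Every design thus has $\nu_k\ge\lambda^2/4$ for all $k\in[K]$, and the corresponding prices are $\alpha/\lambda$ and $1$.

## B PROOF OF LEMMA 2

Kill a trajectory with probability $1-\gamma$ after each step. Its expected total reward is then the discounted value of the policy followed. Outside $\mathcal X$, every policy $q\Pi$ acts as $\pi_1$.

For $s\in\mathcal X$, the strong Markov property at the first return to $\mathcal X$ gives $V_{q\Pi}(s)=\mathcal B_qV_{q\Pi}(s)$. The operator $\mathcal B_q$ is monotone and is a $\gamma$-contraction. Its fixed point is thus unique, and iterating $U\le\mathcal B_qU$ yields $U\le V_{q\Pi}$. Next, $\mathcal B_kV_\star(s)$ is the value of following $\pi_k$ for one step and $q^\star\Pi$ afterwards. It is at most $V_\star(s)$ by Bellman's optimality equation. This proves the first claim.

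From a state outside $\mathcal X$, the policies $q\Pi$ and $q^\star\Pi$ coincide until the trajectory is killed or enters $\mathcal X$. The difference of their values is the expectation of $V_\star-V_{q\Pi}$ at the entrance state, counted as $0$ if the trajectory is killed first. This proves the second claim.

Finally, $0\le R\le\Lambda$ because rewards lie in $[0,1]$. Conditionally on $\Lambda\ge i$, the number $\Lambda-i+1$ of remaining calls is dominated by a geometric variable of mean $h$. The case $i=1$ gives $\mathbb E\Lambda\le h$. Taking expectations in

$$\Lambda^2\le2\sum_{i\ge1}\mathbf 1\{\Lambda\ge i\}\,(\Lambda-i+1)$$

gives $\mathbb E\Lambda^2\le2h\,\mathbb E\Lambda$. □
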